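# Outcome Rewards Equal Process Rewards up to Shaping: Reductions and Fundamental Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

When does a learner lose by observing only the total reward of each episode? Known answers depend on specific assumptions. Little is lost under coverability and Bellman completeness, while an exponential factor can be lost under bounded eluder dimension. We answer the question for every class of MDPs whose rewards lie in a known finite class $\mathcal R$. Such a class is learnable from outcome rewards if and only if it stays learnable from process rewards after an unknown potential-based shaping.

Any process learner that tolerates shaping and uses $n$ episodes can be converted, as a black box, into an outcome learner that uses $O((Hn^{3/2}+H^2n)\log|\mathcal R|)$ episodes. Only $O(H^2n\log|\mathcal R|)$ of them need a label. The reduction requires no coverage, no completeness and no model of the dynamics. We prove that the exponent $3/2$ is optimal, and that without a small reward class the gap can be exponential. The exponent drops to $1$ when the value function of one fixed policy is realizable. In particular, a single zero-reward action makes the two kinds of feedback equivalent outright. The reduction also extends to preference feedback.

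## 1 Introduction

In many applications of reinforcement learning (RL), an episode is scored once, after it ends. A proof is graded as a whole, and a course of treatment is judged by its result. Such *outcome* rewards are cheaper to obtain than *process* rewards, which score every step, but they leave the learner to work out which steps earned the score.

Existing theory points in two directions. Jia et al. (2025) show that outcome rewards suffice for offline RL under state-action concentrability. Chen, Jia, Rakhlin and Xie (2025) prove an online counterpart under coverability (Xie et al., 2022) and Bellman completeness. They also exhibit $d$-dimensional generalized linear rewards that can be learned in $\widetilde O(d^2/\varepsilon^2)$ episodes from process rewards, but need $e^{\Omega(d)}$ episodes from outcome rewards. These results do not say what happens for a general class, or what distinguishes the two behaviors. We therefore ask:

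> *For an arbitrary class of MDPs, what exactly do process rewards provide that outcome rewards do not?*

One source of advantage is easy to see. *Potential-based shaping* (Ng et al., 1999) adds $\Phi_{h+1}(s_{h+1})-\Phi_h(s_h)$ to the reward at step $h$. These terms cancel in the total, so whatever $\Phi$ encodes is visible only to a process learner. The separation above is of this kind. Its first reward contains a term $\langle a,v\rangle/3$ that reveals the unknown parameter $v$, and its second reward subtracts the same term.

We prove that, given a reward class, shaping is the only source of a superpolynomial advantage. Our results are as follows.

1. **Equivalence (Theorem 1).** Let $n$ be the number of episodes needed to learn a class from arbitrarily shaped process rewards. The number needed from outcome rewards lies between $n$ and $O((Hn^{3/2}+H^2n)\log|\mathcal R|)$. The dynamics are unrestricted.

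2. **A linear reduction (Theorem 2).** If the value function of one fixed policy is also realizable, the cost is linear in $n$. Hence, when the agent has a zero-reward action, every guarantee for noisy process rewards carries over to outcome rewards.

3. **Preferences (Theorem 3).** The reduction works with Bradley–Terry comparisons in place of outcome rewards.

4. **Matching limits (Theorems 4 and 5).** Some classes with horizon $2$ and $\log|\mathcal R|=O(\log n)$ require $\widetilde\Omega(n^{3/2})$ episodes from outcome rewards. If the size of the reward class is unrestricted, $2^{\widetilde\Omega(n)}$ episodes can be necessary. Both bounds hold for all algorithms.

## 2 Preliminaries

**Markov decision process.** An MDP $M$ has countable state and action spaces, a horizon $H$, an initial distribution, transition kernels, and mean rewards $R_h(s_h,a_h,s_{h+1})$. We drop the arguments of $R_h$ when they are clear. A trajectory is $\tau=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$, and its return is $R(\tau)=\sum_hR_h$. Policies may be randomized and may depend on earlier states and actions. A policy is $\varepsilon$-optimal if its expected return is within $\varepsilon$ of the supremum.

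We fix an arbitrary Markov policy $\pi_{\rm ref}$. The policy $\pi\circ_h\pi_{\rm ref}$ follows $\pi$ for $h$ steps and $\pi_{\rm ref}$ afterwards. We write
$$V^{\rm ref}_{R,h}(s)=\mathbb E^{\pi_{\rm ref}}\Big[\sum_{\ell\ge h}R_\ell\,\Big|\,s_h=s\Big],$$
and set this to $0$ if $s$ is unreachable at step $h$ or if $h=H+1$.

**Function approximation.** Let $\mathcal M$ be any set of MDPs with common spaces and horizon. A reward $R$ is *normalized* if $R_h\ge0$ and $R(\tau)\le1$ along every trajectory that is possible in some member of $\mathcal M$. In that case $V^{\rm ref}_{R,h}\in[0,1]$. All members of $\mathcal M$ have normalized rewards, and $R^\star$ denotes the true reward.

**Assumption 1 (Reward realizability).** The learner knows a finite class $\mathcal R$ of normalized rewards, with $|\mathcal R|\ge2$, that contains the reward of every $M\in\mathcal M$.

**Feedback.** After each episode the learner sees $\tau$ and one of the following.

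- *Outcome reward:* $r=R^\star(\tau)+\zeta$, where $\mathbb E[e^{t\zeta}\mid\text{past},\tau]\le e^{t^2/2}$ for all $t$. This includes any $r\in[0,1]$ with conditional mean $R^\star(\tau)$.
- *Process rewards:* $r_h=R^\star_h+\sigma\xi_h$ for $h\in[H]$, with independent standard Gaussians $\xi_h$ and $\sigma\in(0,1]$.

A learner *fails* if its output is not $\varepsilon$-optimal. Let $n_{\rm out}(\mathcal M;\varepsilon,\delta)$ be the least number of episodes with which an outcome learner fails with probability at most $\delta$, for every $M\in\mathcal M$ and all admissible noise. Define $n_{\rm proc}(\mathcal M;\varepsilon,\delta)$ likewise with $\sigma^2=1/H$. At this noise level the process rewards sum to a valid outcome reward.

**Shaping.** For functions $\Phi_1,\dots,\Phi_{H+1}$ on states, let
$$R^\Phi_h=R_h+\Phi_{h+1}(s_{h+1})-\Phi_h(s_h).$$
Let $M^\Phi$ be $M$ with its reward $R$ replaced by $R^\Phi$.

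**Definition 1 (Shaping closure).** The class $\overline{\mathcal M}$ consists of all $M^\Phi$ with $M\in\mathcal M$, $\Phi_1=\Phi_{H+1}=0$, and $|\Phi_h|\le1$.

The MDPs $M$ and $M^\Phi$ assign the same return to every trajectory. The potential is unknown to the learner and stays fixed during learning.

## 3 From Process Rewards to Outcome Rewards

### 3.1 Main Result

Let $\mathsf A$ be a process learner for $\overline{\mathcal M}$ that uses $n$ episodes. We would like to run $\mathsf A$ on a fitted reward model $\widehat R$. Without coverage, $\widehat R$ cannot be made accurate everywhere. It is enough, however, for $\widehat R$ to be close to one shaping of $R^\star$ on the transitions that $\mathsf A$ visits. When this fails, outcome labels on slight modifications of the policies played by $\mathsf A$ expose the error.

**Algorithm 1.** *Input:* $\mathsf A$, $\mathcal R$, and parameters $\alpha\in(0,1)$ and $K$. Set $\mathcal D=\emptyset$. For $k=1,\dots,K$:

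1. (Reward model) Compute
$$q^k(R)\propto\exp\Big(-\tfrac14\sum_{(\tau,r)\in\mathcal D}(R(\tau)-r)^2\Big),\qquad \widehat R^k=\mathbb E_{R\sim q^k}[R].$$
2. (Simulation) Run a fresh copy of $\mathsf A$ in the environment. Ignore the outcomes, and report $\widehat R^k_h+\sigma\xi_h$ as the process rewards. Record its policies $\pi^{k,1},\dots,\pi^{k,n}$ and its output $\widehat\pi^k$.
3. (Data collection) Draw $U_k\sim\mathrm{Unif}[0,1]$ and set
$$m_k=\lceil12/U_k^2\rceil\cdot\mathbf 1\{U_k\ge\alpha\}.\tag{1}$$
Repeat $m_k$ times: draw $(i,h)$ uniformly from $[n]\times[H]$, execute $\pi^{k,i}\circ_h\pi_{\rm ref}$, and add $(\tau,r)$ to $\mathcal D$.

Output $\widehat\pi^k$ for a uniformly random $k$. If $\sum_km_k$ would exceed $360K/\alpha$, halt with an arbitrary output instead.

**Theoretical analysis.** We call the episodes of Step 2 *unlabeled* and those of Step 3 *labeled*.

**Theorem 1.** *Suppose Assumption 1 holds and $\mathsf A$ fails with probability at most $\delta$ on every member of $\overline{\mathcal M}$. Take*
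$$\alpha=\frac{\sigma}{1800\sqrt{Hn}},\qquad K=\Big\lceil\frac{2\log|\mathcal R|}{\alpha}\Big\rceil.$$
*Then Algorithm 1 fails with probability at most $\delta+0.1$ on every member of $\mathcal M$. It uses $O(\sigma^{-1}\sqrt H\,n^{3/2}\log|\mathcal R|)$ unlabeled episodes and $O(\sigma^{-2}Hn\log|\mathcal R|)$ labeled episodes.*

*Moreover, with $n=n_{\rm proc}(\overline{\mathcal M};\varepsilon,\delta)$,*
$$n\le n_{\rm out}(\mathcal M;\varepsilon,\delta)\qquad\text{and}\qquad n_{\rm out}(\mathcal M;\varepsilon,\delta+0.1)\le O\big((Hn^{3/2}+H^2n)\log|\mathcal R|\big).$$

The proof is in Appendix C.1. As usual, a constant success probability can be boosted at accuracy $2\varepsilon$ by repeating the algorithm and evaluating its outputs with rollouts. So for families with polynomial $H$ and $\log|\mathcal R|$, the class $\mathcal M$ is polynomially learnable from outcome rewards exactly when $\overline{\mathcal M}$ is polynomially learnable from process rewards.

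The exponent $3/2$ has a simple source. An average of shapings of $R^\star$ is again a shaping of $R^\star$, whereas a stepwise median need not be. This is why we average. But a wrong minority of weight $n^{-1/2}$ can bias the average enough to spoil a run of length $n$. It may therefore take $\sqrt n$ runs to eliminate a constant fraction of the weight.

**Remark 1.** Chen, Jia, Rakhlin and Xie (2025) show that passing a least-squares reward model to a standard optimistic algorithm can fail, and they optimize rewards and values jointly. By Theorem 1, the two stages can be separated if the reward model is an average as above and the RL algorithm tolerates shaping.

**Remark 2.** Our reductions use Gaussian noise only through the bound $(x-y)^2/(2\sigma^2)$ on the KL divergence between reports with means $x$ and $y$. Reports in $\{\pm4\}$ with means in $[-3,3]$ satisfy this bound with $\sigma=1$. The reductions therefore also apply to learners that require bounded noise.

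### 3.2 A Faster Reduction with a Realizable Reference Value

For $M\in\mathcal M$ with reward $R$, let $M^{\rm ref}=M^\Phi$, where $\Phi_1=0$ and $\Phi_h=V^{\rm ref}_{R,h}$ for $h\ge2$. Let $\mathcal M^{\rm ref}\subseteq\overline{\mathcal M}$ be the resulting class. Its rewards record how much each step changes the expected outcome of continuing with $\pi_{\rm ref}$. This is the idealized form of a process reward model built from Monte Carlo rollouts (Wang et al., 2024; Setlur et al., 2024).

**Assumption 2.** The learner knows a finite class $\mathcal G$ of pairs $(R,V)$, with $|\mathcal G|\ge2$, that contains the pair $(R,V^{\rm ref}_R)$ of every $M\in\mathcal M$.

Every finite model class satisfies this with $\log|\mathcal G|=O(\log(1+|\mathcal M|))$. Under Assumption 2 the potential can be learned along with the reward, so a single run of $\mathsf A$ suffices.

**Theorem 2.** *Suppose Assumption 2 holds and $\mathsf A$ uses $n$ episodes and fails with probability at most $\delta$ on every member of $\mathcal M^{\rm ref}$. Then some outcome learner uses $O(\sigma^{-2}Hn\log|\mathcal G|)$ episodes and fails with probability at most $\delta+0.1$ on every member of $\mathcal M$.*

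The algorithm and proof are in Appendix C.2. The theorem says that an unbiased rollout-based process reward model, supplied for free, saves at most a factor $O(H^2\log|\mathcal G|)$ in episodes.

Now suppose a known action earns zero reward in every state, and let $\pi_{\rm ref}$ always play it. Then $V^{\rm ref}=0$ and $\mathcal M^{\rm ref}=\mathcal M$, and we may take $\mathcal G=\mathcal R\times\{0\}$.

**Corollary 1.** *Suppose Assumption 1 holds and a known action earns zero reward in every state of every $M\in\mathcal M$. Then*
$$n_{\rm out}(\mathcal M;\varepsilon,\delta+0.1)\le O(H^2\log|\mathcal R|)\cdot n_{\rm proc}(\mathcal M;\varepsilon,\delta).$$

No closure appears here. Thus, if the agent can abstain, any condition that makes RL with noisy process rewards tractable also makes outcome-based RL tractable. Low Bellman rank (Jiang et al., 2017) is one example.

## 4 Preference-based Reinforcement Learning

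Suppose that no rewards are observed. Instead, the learner may generate two trajectories $\tau,\tau'$ and receive a bit with mean
$$f_{R^\star}(\tau,\tau')=\big(1+e^{-\beta(R^\star(\tau)-R^\star(\tau'))}\big)^{-1},$$
where $\beta>0$ is known (Bradley and Terry, 1952). Comparisons cannot detect a constant shift of all returns. We therefore let $\overline{\mathcal M}{}^+$ be defined like $\overline{\mathcal M}$, except that $\Phi_1$ may be any constant in $[-1,1]$. Put $C_\beta=4e^\beta/\beta$.

**Theorem 3.** *Suppose Assumption 1 holds and $\mathsf A$ uses $n$ episodes and fails with probability at most $\delta$ on every member of $\overline{\mathcal M}{}^+$. Then some preference learner fails with probability at most $\delta+0.1$ on every member of $\mathcal M$. It uses $O(C_\beta^2\sigma^{-2}Hn\log|\mathcal R|)$ comparisons and $O(C_\beta\sigma^{-1}\sqrt H\,n^{3/2}\log|\mathcal R|)$ further unlabeled episodes.*

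The proof is in Appendix D. The closest earlier reduction is due to Wang et al. (2023). Its number of comparisons depends on the eluder dimension of the rewards, and for trajectory comparisons it needs a base algorithm that already learns from outcome rewards. Theorem 3 needs neither.

## 5 Lower Bounds

One might expect the exponent $3/2$ to be an artifact of restarting $\mathsf A$. It is in fact unavoidable.

**Theorem 4.** *For every $N=2^d$ with $d\ge2$, there is a class $\mathcal M$ with $H=2$ that satisfies Assumption 1 with $|\mathcal R|=N$, such that*

*(a) $n_{\rm proc}(\overline{\mathcal M};0.1,0.1)=O(N^2d\log d)$;*

*(b) $n_{\rm out}(\mathcal M;0.1,0.5)=\Omega(N^3)$.*

The construction arranges hidden states in a cycle of length $N$. The first reward increases by a constant on going once around, and no potential can remove this increase. It can only spread it out, so some edge retains an increase of order $1/N$. Each edge has a locked door that takes $N^2$ episodes to open. A process learner opens the door on a steep edge and uses the slope there to decode which door hides the prize. An outcome learner has to open a constant fraction of all doors.

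The dependence on the reward class cannot be removed either.

**Theorem 5.** *For every $d\ge2$, there is a class $\mathcal M$ with $H=2$ such that*
$$n_{\rm proc}(\overline{\mathcal M};0.1,0.1)=O(d\log d)\qquad\text{and}\qquad n_{\rm out}(\mathcal M;0.1,0.5)=\Omega(2^d).$$

Both theorems are proved in Appendix E.

## 6 Conclusion

Given a reward class, learning from outcomes is polynomially equivalent to learning from process rewards under the least helpful shaping. The worst-case exponent relating the two is exactly $3/2$, and it becomes $1$ when a reference value function is realizable. Our results concern sample complexity with additive rewards and noisy feedback. They do not address regret, and we do not claim that the powers of $H$ and $\log|\mathcal R|$ are optimal.

## A More Related Works

Trajectory feedback has been analyzed in tabular and linear MDPs (Efroni et al., 2021; Cassel et al., 2024), and Liu et al. (2026) treat segment feedback with linear features. Ren and Xie (2026) give sharp offline rates under concentrability. Li et al. (2026) study the effect of bias in process rewards. Our equivalence holds class by class and assumes nothing about the dynamics.

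That returns determine rewards only up to shaping is a known identifiability fact (see Skalse et al., 2023), and redistributing a return over steps is an established technique (Arjona-Medina et al., 2019). What is new here is a finite-sample equivalence for adaptive learners, together with its exact exponent.

We use several earlier ideas. Lemma 1 is the trajectory decomposition of Chen, Jia, Rakhlin and Xie (2025), which builds on Jia et al. (2025). The potential argument in Lemma 2 is standard (e.g., Zhang, 2006). Running a learner against an aggregate of the surviving hypotheses goes back to query learning (Hegedűs, 1995). A related comparison with a reference model underlies the decision-estimation coefficient (Foster et al., 2021, 2023), whose general upper bounds pay for estimating the entire model. Hiding latent states behind random names is a familiar device in lower bounds (e.g., Foster et al., 2022).

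## B Technical Tools

### B.1 Trajectory decomposition

**Lemma 1.** *Let $D$ be a bounded reward function and $c\in\mathbb R$. Put $\Phi_1\equiv c$ and $\Phi_h=V^{\rm ref}_{D,h}$ for $h\ge2$. Then for every policy $\pi$,*
$$\sum_{h=1}^H\mathbb E^\pi(D^\Phi_h)^2\le4\sum_{h=1}^H\mathbb E^{\pi\circ_h\pi_{\rm ref}}(D(\tau)-c)^2.$$

*Proof.* Let $Z_0=0$ and $Z_h=\sum_{\ell\le h}D^\Phi_\ell$. For $h\ge1$, telescoping and the Markov property give
$$Z_h=\sum_{\ell\le h}D_\ell+V^{\rm ref}_{D,h+1}(s_{h+1})-c=\mathbb E^{\pi\circ_h\pi_{\rm ref}}[D(\tau)-c\mid s_1,a_1,\dots,s_{h+1}].$$
This prefix has the same law under $\pi$ and under $\pi\circ_h\pi_{\rm ref}$. By Jensen's inequality, $\mathbb E^\pi Z_h^2\le\mathbb E^{\pi\circ_h\pi_{\rm ref}}(D(\tau)-c)^2$. Now sum the bound $(D^\Phi_h)^2\le2Z_h^2+2Z_{h-1}^2$ over $h$. ∎

### B.2 Exponential weights with random batch sizes

Let $\mathcal F$ be a finite class of $[0,1]$-valued functions containing $f^\star$. Samples $(x,y)$ arrive in $K$ batches. Batch $k$ has $m_k$ samples, each with $x\sim\nu_k$ given the past, where $m_k$ and $\nu_k$ are determined before the batch begins. Assume that
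$$\mathbb E[e^{t(y-f^\star(x))}\mid\text{past},x]\le e^{5t^2/8}\quad\text{for all }t.\tag{2}$$
Let $q^k(f)\propto\exp(-\frac14\sum(f(x)-y)^2)$, where the sum is over earlier batches. Write $\|\cdot\|_k$ for the $L^2(\nu_k)$ norm.

**Lemma 2.**

*(a) If every $m_k=1$, then $\sum_k\mathbb E\,\mathbb E_{f\sim q^k}\|f-f^\star\|_k^2\le12\log|\mathcal F|$.*

*(b) If $m_k$ is given by (1), with $U_k$ independent of the past and of $\nu_k$, then*
$$\frac1K\sum_k\mathbb E\,\mathbb E_{f\sim q^k}\|f-f^\star\|_k\le\alpha+\frac{2\log|\mathcal F|}{K}.$$

*Proof.* For one sample, put $g=f(x)-f^\star(x)$ and
$$\ell(f)=(f(x)-y)^2-(f^\star(x)-y)^2=g^2-2g(y-f^\star(x)).$$
By (2) and $g^2\le1$,
$$\mathbb E[e^{-\ell(f)/4}\mid\text{past},x]\le e^{-3g^2/32}\le1-g^2/12.$$
Let $W_k=\sum_f\exp(-\frac14\sum\ell(f))$, where the inner sum is over the first $k$ batches. Then $W_0=|\mathcal F|$, and $W_K\ge1$ because $\ell(f^\star)=0$. Conditionally on everything before batch $k$,
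$$\mathbb E\log\frac{W_k}{W_{k-1}}\le\mathbb E\frac{W_k}{W_{k-1}}-1\le\mathbb E_{f\sim q^k}\Big(1-\frac{\|f-f^\star\|_k^2}{12}\Big)^{m_k}-1.$$
Summing over $k$ yields
$$\sum_k\mathbb E\,\mathbb E_{f\sim q^k}\Big[1-\Big(1-\frac{\|f-f^\star\|_k^2}{12}\Big)^{m_k}\Big]\le\log|\mathcal F|.\tag{3}$$
This proves (a).

For (b), fix $z\in[0,1]$. On the event $\alpha\le U_k\le z$ we have $m_k\ge12/z^2$, and so $1-(1-z^2/12)^{m_k}\ge1-e^{-1}\ge\frac12$. This event has probability at least $z-\alpha$. Hence the bracket in (3), averaged over $U_k$, is at least $(\|f-f^\star\|_k-\alpha)/2$. Rearranging proves (b). ∎

## C Missing Proofs in Section 3

### C.1 Proof of Theorem 1

We first analyze a single simulated run. Lemma 2(b) controls only the first moment of the error, so we stop the run before changing measure.

**Lemma 3.** *Fix $M\in\mathcal M$, a normalized reward $\widehat R$, and $c\in[-1,1]$. Suppose $\mathsf A$ fails with probability at most $\delta$ on $M^\Phi$ whenever $\Phi_1\equiv c$, $\Phi_{H+1}=0$ and $|\Phi_h|\le1$. Run $\mathsf A$ in $M$ with reported rewards $\widehat R_h+\sigma\xi_h$. Let $\pi^1,\dots,\pi^n$ be its policies, and define*
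$$\Delta(\pi)=\frac1H\sum_h\mathbb E^{\pi\circ_h\pi_{\rm ref}}\big(R^\star(\tau)-\widehat R(\tau)-c\big)^2,\qquad \mathcal E=\Big(\frac1n\sum_i\Delta(\pi^i)\Big)^{1/2}.$$
*Then the run fails with probability at most $\delta+\frac1{30}+\frac{30\sqrt{Hn}}{\sigma}\,\mathbb E[\mathcal E]$.*

*Proof.* Take $\Phi$ from Lemma 1 with $D=R^\star-\widehat R$. Both rewards are normalized, so $|\Phi_h|\le1$. The potential does not depend on the run, and $D^\Phi=(R^\star)^\Phi-\widehat R$.

Let $\widehat{\mathbb P}$ be the law of the simulated run, and let $\mathbb P$ be the law of a true run on $M^\Phi$. The two differ only in the means of the reported rewards. By Lemma 1, an episode with policy $\pi$ contributes KL divergence
$$\frac1{2\sigma^2}\sum_h\mathbb E^\pi(D_h^\Phi)^2\le\frac{2H\Delta(\pi)}{\sigma^2}.$$

Put $\lambda=\sigma/(30\sqrt{Hn})$. Under both laws, stop just before executing the first policy $\pi^i$ for which $\sum_{j\le i}\Delta(\pi^j)>n\lambda^2$. By the chain rule, the stopped transcripts have KL divergence at most $2Hn\lambda^2/\sigma^2=2/900$. By Pinsker's inequality, their total variation distance is at most $1/30$.

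The run is stopped exactly when $\mathcal E>\lambda$. Also, $M$ and $M^\Phi$ have the same $\varepsilon$-optimal policies. Therefore
$$\widehat{\mathbb P}(\text{fail})\le\widehat{\mathbb P}(\mathcal E>\lambda)+\mathbb P(\text{fail, not stopped})+\tfrac1{30}\le\frac{\mathbb E[\mathcal E]}{\lambda}+\delta+\tfrac1{30}.\qquad∎$$

**Correctness.** Ignore the cap on $\sum_km_k$ for now. Let $\nu_k$ be the law of a trajectory collected in Step 3 of round $k$, given $\pi^{k,1},\dots,\pi^{k,n}$. Put $\mathcal E_k=\|R^\star-\widehat R^k\|_k$. The triangle inequality gives $\mathcal E_k\le\mathbb E_{R\sim q^k}\|R-R^\star\|_k$. By Lemma 2(b), applied to the return functions of $\mathcal R$,
$$\frac1K\sum_k\mathbb E[\mathcal E_k]\le2\alpha=\frac{\sigma}{900\sqrt{Hn}}.\tag{4}$$

Given the earlier rounds, $\widehat R^k$ is a fixed normalized reward. So Lemma 3 applies to round $k$ with $c=0$ and $\mathcal E=\mathcal E_k$. Averaging over $k$ and using (4), the output fails with probability at most $\delta+2/30$.

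**Number of episodes.** We have
$$\mathbb E[m_k]\le\int_\alpha^1(12u^{-2}+1)\,du\le12/\alpha.$$
By Markov's inequality, the cap is exceeded with probability at most $1/30$. The total failure probability is thus at most $\delta+0.1$. The algorithm uses at most $Kn$ unlabeled and $360K/\alpha$ labeled episodes, which are the stated bounds. Setting $\sigma^2=1/H$ gives the upper bound on $n_{\rm out}$.

**Converse.** When $\sigma^2=1/H$, the process rewards of $M^\Phi\in\overline{\mathcal M}$ sum to $R^\star(\tau)$ plus a standard Gaussian. Passing this sum to an outcome learner for $\mathcal M$ gives a process learner for $\overline{\mathcal M}$ with the same guarantee. ∎

### C.2 Proof of Theorem 2

**Algorithm.** Write $\tau_{\le h}=(s_1,a_1,\dots,s_{h+1})$. Each $(R,V)\in\mathcal G$ defines a predictor on prefixes,
$$f(\tau_{\le h})=\sum_{\ell\le h}R_\ell+V_{h+1}(s_{h+1})\quad\text{for }h\in[H],$$
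clipped to $[0,1]$. Set $f(\tau_{\le0})=0$, and let $f^\star$ be the predictor of the true pair. Let $m=\lceil1200\sigma^{-2}H\log|\mathcal G|\rceil$.

Run $\mathsf A$ once. When it requests its $i$-th policy $\pi^i$, do the following.

1. Repeat $m$ times: draw $h$ uniformly from $[H]$, execute $\pi^i\circ_h\pi_{\rm ref}$, and update the exponential weights on the predictors with the sample $(\tau_{\le h},r)$. The weights are never reset.
2. Let $\widehat f^i$ be the average of the $m$ mean predictors $\mathbb E_{f\sim q}[f]$ held just before these updates.
3. Execute $\pi^i$, and give $\mathsf A$ the trajectory together with the rewards $\widehat f^i(\tau_{\le h})-\widehat f^i(\tau_{\le h-1})+\sigma\xi_h$.

Return the output of $\mathsf A$. This uses $n(m+1)$ episodes.

**Analysis.** Under $\pi^i\circ_h\pi_{\rm ref}$, the value $f^\star(\tau_{\le h})$ is the conditional mean of $R^\star(\tau)\in[0,1]$ given the prefix. In particular, clipping does not change it. Hoeffding's lemma contributes a factor $e^{t^2/8}$ and the outcome noise a factor $e^{t^2/2}$, so (2) holds. By Jensen's inequality and Lemma 2(a),
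$$\sum_{i=1}^n\mathbb E\,\mathbb E^{\pi^i}\sum_{h=1}^H\big(\widehat f^i-f^\star\big)^2(\tau_{\le h})\le\frac{12H\log|\mathcal G|}{m}.$$

Compare the algorithm with an ideal version that uses $f^\star$ in Step 3 and is otherwise identical. The increments of $f^\star$ are exactly the rewards of $M^{\rm ref}$, so the ideal version fails with probability at most $\delta$. By the chain rule and $(a-b)^2\le2a^2+2b^2$, the KL divergence from the actual law to the ideal law is at most
$$\frac{4}{2\sigma^2}\cdot\frac{12H\log|\mathcal G|}{m}\le\frac1{50}.$$
Pinsker's inequality bounds the total variation distance by $0.1$. ∎

## D Proof of Theorem 3

Let $\alpha$ be as in Theorem 1. Run Algorithm 1 with $\alpha'=\alpha/C_\beta$ in place of $\alpha$, and with $K=\lceil2\log|\mathcal R|/\alpha'\rceil$. In Step 3, compare each trajectory $\tau$ with an independent $\tau'\sim\pi_{\rm ref}$ to obtain a bit $y$. In Step 1, use the loss $(f_R(\tau,\tau')-y)^2$.

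On $[-1,1]$, the map $z\mapsto(1+e^{-\beta z})^{-1}$ has derivative at least $1/C_\beta$. Hence $D=R^\star-\widehat R^k$ satisfies
$$|D(\tau)-D(\tau')|\le C_\beta\,\mathbb E_{R\sim q^k}|f_R-f_{R^\star}|(\tau,\tau').$$
Let $c_k=\mathbb E^{\pi_{\rm ref}}D(\tau')\in[-1,1]$, which is determined by the earlier rounds. Jensen's inequality over $\tau'$ and the triangle inequality give
$$\mathcal E_k:=\|D(\tau)-c_k\|_k\le C_\beta\,\mathbb E_{R\sim q^k}\|f_R-f_{R^\star}\|_k.$$
Lemma 2(b), applied to $\{f_R\}$, now yields $\frac1K\sum_k\mathbb E[\mathcal E_k]\le2C_\beta\alpha'=2\alpha$, which is (4). Apply Lemma 3 with $c=c_k$ and finish as in Appendix C.1. The algorithm uses at most $Kn$ unlabeled episodes and $360K/\alpha'$ comparisons. ∎

## E Proofs of Lower Bounds

Both constructions have a fixed initial state and Bernoulli outcome rewards. Their second layer contains two visible states, $\mathsf{win}$ and $\mathsf{lose}$. These pay $1$ and $0$ at step 2 and lead to a fixed terminal state.

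**Hidden states.** The rest of the second layer is built from a finite latent set $\mathcal Z$, an integer $B$, and an unknown bijection $\psi$ from $\mathcal Z\times[B]$ to a fixed set of names. Entering the latent state $z$ means moving to $\psi(z,w)$, with $w$ uniform in $[B]$. Each $\psi$ gives an MDP, since the name determines $z$.

In the lower bounds we draw $\psi$ uniformly. Over $T'$ episodes, the values $w$ are distinct except with probability at most $T'^2/B$. While they are distinct, each episode evaluates $\psi$ at a new point, so the name seen is uniform among the unused names whatever $z$ is. Thus, at a cost of $T'^2/B$ in probability, we may treat the names as independent of everything else.

### E.1 Proof of Theorem 4

**Construction.** Let $Q=N^2$, $B=100N^6$ and $\mathcal Z=\mathbb Z_N\times\{\pm1\}^N$. We write a latent state as $(x,u)$, with $x\in\{0,\dots,N-1\}$. An MDP is specified by $\psi$, a prize location $\theta\in[N]$, and keys $\kappa_1,\dots,\kappa_N\in[Q]$. Let $b_1,\dots,b_d\in\{\pm1\}$ be a binary encoding of $\theta$. Door $j$ joins positions $j-1$ and $j$ modulo $N$.

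There are three kinds of action at step 1.

- $\mathsf{go}(i)$, for $0\le i\le N$, pays $\frac13\mathbf 1\{i\ge\theta\}$. It leads to $x=i\bmod N$ with $u$ uniform.
- $\mathsf{enter}(j,k,v)$, for $j\in[N]$, $k\in[Q]$ and $v\in\{\pm1\}$, pays the same as $\mathsf{go}(j-1)$. If $k\ne\kappa_j$, it also has the same transition. If $k=\kappa_j$, then $x$ is uniform on $\{j-1,j\}$ modulo $N$, $u_j=v$, and the other coordinates of $u$ are independent and uniform.
- $\mathsf{claim}(j,k)$ pays $0$. It leads to $\mathsf{win}$ if $(j,k)=(\theta,\kappa_\theta)$, and to $\mathsf{lose}$ otherwise.

At a hidden state $(x,u)$, the actions are $\mathsf{exit}(j,k,\ell)$ with $\ell\in[d]$. The next state $s_3=(x',y)$ is defined as follows.

- If $k=\kappa_j$ and $x\in\{j-1,j\}$ modulo $N$, then $x'=j-1$ and $y=b_\ell u_j\eta$. Here $\eta=+1$ if $x\equiv j$, and $\eta=-1$ otherwise.
- In all other cases, $(x',y)=(x,0)$.

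This step pays $\frac13\mathbf 1\{x'<\theta\}$.

The reward function is normalized and depends only on $\theta$, so $|\mathcal R|=N$. The correct claim has return $1$, and every other trajectory has return at most $2/3$.

**Upper bound with process rewards.** Fix any shaping $\Phi$. Let $\phi(i)$ be the mean of $\Phi_2(s_2)$ after $\mathsf{go}(i)$. The mean of $r_1$ after this action is
$$g(i)=\tfrac13\mathbf 1\{i\ge\theta\}+\phi(i).$$
Since $\mathsf{go}(0)$ and $\mathsf{go}(N)$ have the same transition, $g(N)-g(0)=1/3$. The learner estimates every mean below to within $1/(24N)$, and proceeds as follows.

1. Estimate $g(0)$ and $g(N)$. Bisect $[0,N]$ a total of $d$ times, each time estimating $g$ at the midpoint and keeping the half with the larger estimated increase. The final interval $[j-1,j]$ has estimated increase at least $1/(4N)$. Hence $g(j)-g(j-1)\ge1/(6N)$.

2. Find $\kappa_j$ in at most $Q$ episodes, by playing $\mathsf{go}(j-1)$ and $\mathsf{exit}(j,k,1)$ for each $k$ until $y\ne0$. Try $\mathsf{claim}(j,\kappa_j)$, and output it if it wins. Otherwise $j\ne\theta$, so $\phi(j)-\phi(j-1)\ge1/(6N)$.

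3. For each $\ell$, repeatedly play $\mathsf{enter}(j,\kappa_j,v)$ with $v$ uniform, followed by $\mathsf{exit}(j,\kappa_j,\ell)$. Then $\eta$ and $u$ are independent and uniform, and $yv=b_\ell\eta$. Therefore
$$\mathbb E[r_1yv]=b_\ell\cdot\frac{\phi(j)-\phi(j-1)}2.$$
This has magnitude at least $1/(12N)$, so the sign of its estimate is $b_\ell$.

4. Decode $\theta$, find $\kappa_\theta$ as in Step 2, and output the correct claim.

There are at most $2d+2$ estimates, each of the mean of an $O(1)$-sub-Gaussian variable. With $O(N^2\log d)$ episodes for each, all are accurate with probability at least $0.9$. This proves (a).

**Lower bound with outcome rewards.** Draw $\theta$, $\kappa$ and $\psi$ independently and uniformly. Consider a learner that succeeds with probability at least $1/2$ after $T$ episodes, and execute its output in one further episode. Put $T'=T+1$, and assume $T'\le N^3$, since otherwise we are done.

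Let $G$ be the event that some action names the pair $(\theta,\kappa_\theta)$. A $0.1$-optimal policy makes the correct claim with probability at least $0.7$, so $\mathbb P(G)\ge0.35$. At a cost of $0.01$, treat the names of hidden states as independent. We show that, until $G$ occurs, the observations can be generated from $\kappa$ without knowing $\theta$. The positions $x'$ depend only on $\kappa$ and fresh randomness, and all claims lose. It remains to consider the return and the sign $y$.

*The return.* For integers $i$, let $\chi(i)=1+\lfloor(i-\theta)/N\rfloor$. Then $\chi(i)=\mathbf 1\{i\ge\theta\}$ for $0\le i\le N$, and
$$\chi(i+N)=\chi(i)+1,\qquad\chi(i)-\chi(i-1)=\mathbf 1\{i\equiv\theta\ (\mathrm{mod}\ N)\}.$$
Let $i_1=i$ after $\mathsf{go}(i)$, and $i_1=j-1$ after $\mathsf{enter}(j,\cdot,\cdot)$. Track the position as an integer $\widetilde x$, starting from $i_1$. Add one if $\mathsf{enter}$ crosses its door, and subtract one if $\mathsf{exit}$ crosses its door. At the end, $x'=\widetilde x\bmod N$.

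Before $G$ occurs, door $\theta$ is never crossed, so $\chi(\widetilde x)=\chi(i_1)$. The return is therefore
$$\tfrac13\big(\chi(i_1)+1-\chi(x')\big)=\tfrac13\big(1+\lfloor\widetilde x/N\rfloor\big),$$
which does not involve $\theta$.

*The sign.* Suppose that $\mathsf{exit}$ at door $j$ produces $y\ne0$. If the first action did not open door $j$, then $u_j$ is uniform and independent of $\eta$, $x'$ and the return. If it did, then $\eta$ is uniform, while $\widetilde x=j-1$ for either value of $\eta$. In both cases $y$ is a uniform sign, independent of the other observations.

It follows that $G$ has the same probability in a null process where claims always lose, nonzero values of $y$ are fresh uniform signs, and returns follow the last display. In that process $\theta$ is independent of $\kappa$ and of the transcript. So $G$ has probability $\mathbb E[J]/N$, where $J$ is the number of doors whose correct key is ever named.

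*Counting opened doors.* The null process depends on $\kappa$ only through whether each named key is correct. Given all these answers so far, the key of an unopened door is uniform among its untried keys. Each of the first $Q/2$ distinct trials at a door therefore succeeds with probability at most $2/Q$. There are at most $2T'$ trials in total, so at most $4T'/Q$ doors receive more than $Q/2$ of them. Thus $\mathbb E[J]\le8T'/Q$, and
$$0.35\le0.01+\frac{8T'}{N^3}.$$
This proves (b). ∎

### E.2 Proof of Theorem 5

**Construction.** Let $\mathcal Z=[d]\times\{\pm1\}$ and $B=100\cdot4^d$. An MDP is specified by $\psi$ and $\theta\in\{\pm1\}^d$. The action $\mathsf{claim}(\theta')$ pays $0$ and leads to $\mathsf{win}$ if $\theta'=\theta$, and to $\mathsf{lose}$ otherwise.

The action $\mathsf{probe}(\ell,a)$, with $a\in\{\pm1\}$, leads to the hidden state $(\ell,z)$, where $z=a$ with probability $3/4$. The next state is $y\in\{\pm1\}$, where $y=z$ with probability $3/4$ whatever the second action is. The rewards of a probe are
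$$R_1=\frac{1+\theta_\ell a}{18},\qquad R_2=\frac{\frac72+\theta_\ell\big(y-\frac52z\big)}{18}.$$
They are nonnegative and sum to at most $1/2$. The reward $R_2$ depends on $\psi$, so the reward class is large.

**Upper bound with process rewards.** Fix any shaping $\Phi$, and probe coordinate $\ell$ with $a$ uniform. Then $\mathbb E[a\mid s_2]=\mathbb E[y\mid s_2]=z/2$, so $\mathbb E[\Phi_2(s_2)(a-y)]=0$. Since $\mathbb E[ay]=1/4$,
$$\mathbb E[r_1(a-y)]=\frac{\theta_\ell}{18}\big(1-\mathbb E[ay]\big)=\frac{\theta_\ell}{24}.$$
Hence $O(\log d)$ episodes per coordinate recover $\theta$ with probability at least $0.9$.

**Lower bound with outcome rewards.** Draw $\theta$ and $\psi$ uniformly, and define $T'$ as in Appendix E.1. We may assume $T'\le2^d$, so that the names can be treated as independent at a cost of $0.01$.

By Bayes' rule, $\mathbb E[z\mid a,y]=\frac25(a+y)$. The return of a probe is $\frac14+\frac{\theta_\ell}{18}(a+y-\frac52z)$, which therefore has conditional mean $1/4$ given $(a,y)$. The outcome is Bernoulli, so the law of everything observed in a probe does not depend on $\theta$.

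A correct claim thus occurs within $T'$ episodes with probability at most $0.01+T'2^{-d}$. On the other hand, a $0.1$-optimal policy claims correctly with probability at least $0.8$. For a learner that succeeds with probability at least $1/2$, this gives $0.4\le0.01+T'2^{-d}$. Hence $T=\Omega(2^d)$. ∎
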